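# The monopolist's problem: undecidability with three correlated goods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a monopolist who sells three goods to consumers with bilinear utility and correlated values. The density of types is positive, of class $C^k$ for a prescribed finite $k$, and piecewise rational with rational coefficients.

We prove that, when production is free, no algorithm decides from the density whether pure bundling is exactly optimal. When it is not optimal, the number of products needed to do better has no computable bound. For the quadratic cost of Rochet and Choné, no algorithm decides whether the consumers in a fixed region are excluded.

Both results come from a third one: it is undecidable whether a piecewise polynomial density on the unit cube of $\mathbb R^3$ dominates the uniform density in the convex order.

**Mathematics Subject Classification 2020 (MSC2020):** 91B03, 03D35, 60E15.

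**Key words:** monopolist, multidimensional screening, bundling, convex order, Hilbert's tenth problem.

## 1 Introduction

Ghisi and Gobbino [5] proved that the monopolist's problem has a solution under very general assumptions. They then addressed the computation of the minimum, which they obtained as a limit of smooth finite dimensional problems. They left aside the qualitative properties of minimizers.

It is natural to hope that, for explicit data, the limit can be replaced by a finite procedure, which would tell us for instance whether a given price list is optimal, or who is left out of the market. We show that no such procedure exists, already for three goods and in the two most classical versions of the model.

The rest of this section presents the model, the literature, the assumptions and the results. Section 2 collects the background. The precise statements are in section 3 and their proofs in section 4. The examples of section 5 mark the limits of the results.

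### 1.1 The model

We use the notation of [5]. Consumers form a compact set $X\subseteq[0,+\infty)^3$ with a probability measure $\mu$. Products form the cube $Y=[0,1]^3$, whose coordinates are quantities or probabilities of the three goods. The stress of a consumer and the cost of the monopolist, at price $\pi$, are

$$s(x,y,\pi)=\pi-x\cdot y,\qquad c(y,\pi)=C(y)-\pi .$$

The set $\mathcal P$ of price lists consists of the lower semicontinuous functions $p:Y\to\mathbb R$ with $p(0)\le0$. Consumer $x$ buys from the set $A_p(x)$ of maximizers in

$$U_p(x):=\max\{x\cdot y-p(y):y\in Y\}.$$

The *product line* is $\mathcal A_p:=\bigcup_{x\in X}A_p(x)$.

The function $U_p$ is convex and nonnegative. Our measures are absolutely continuous, so $A_p(x)=\{\nabla U_p(x)\}$ almost everywhere. Thus the pessimistic and optimistic costs of [5] agree, and equal

$$\mathcal G(p)=\int_X\big[C(\nabla U_p)-x\cdot\nabla U_p+U_p\big]\,d\mu .$$

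The profit is $-\mathcal G(p)$. By [5, Theorem 3.2], $\mathcal G$ attains its minimum on $\mathcal P$ for the costs considered below.

*Pure bundling* at price $P\in[0,1]$ is the list with $p(0)=0$, $p(1,1,1)=P$, and the prohibitive price $2$ elsewhere.

### 1.2 Previous work

With one good and no cost, a posted price is always optimal [16]. With several goods, much effort has gone into recognizing optimal price lists.

Rochet and Choné [18] characterized the minimizer for strictly convex costs by a sweeping condition, and Lions [12] described the dual cone of convex functions. For zero cost, sufficient conditions for the optimality of bundling were given in [14, 6], among others. Daskalakis, Deckelbaum and Tzamos [3] obtained a necessary and sufficient condition, made of two stochastic dominance relations between measures derived from the density. The conditions of [18, 3] involve all convex test functions, or equivalently the existence of a suitable coupling. Our results show that they cannot be turned into a finite test.

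The negative results known to us are of two kinds. Optimal menus can be very large [7], and are infinite for generic distributions [11]. Moreover, exact optimization is #P-hard when the number of goods grows [2], even for identically distributed independent values [13]. The latter results concern finitely many types, where the problem is a linear program and hence decidable. We know of no earlier undecidability result for the monopolist's problem or for the convex order. A result in a similar spirit, in another field, is the undecidability of linear inequalities between graph densities [8].

Several ingredients are borrowed.

- Storing integer unknowns as digits, and reading a polynomial off a digit of a power, is standard in work on Hilbert's tenth problem [9, 15].
- The reduction of many unknowns to one real variable goes back to Richardson [17], see also [10]. Those papers use nested sines, whereas we use only fractional parts of Laurent polynomials.
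- Distributions for which several prices earn the same revenue are a common starting point for hard examples [7, 13].
- Radial solutions of the screening problem are due to Armstrong [1].

The main new ingredient is a planar construction in which convexity alone detects the fractional part of a number.

### 1.3 Assumptions

We fix an integer $k\ge1$, set $S(x):=x_1+x_2+x_3$, and consider two markets.

**(M1)** $C\equiv0$ and $X=\{x\ge0:\ 1/6\le S(x)\le1\}$.

**(M2)** $C(y)=|y|^2/2$ and $X=\{x\ge0:\ |x|\le1\}$.

In both, we make the following assumption.

**(Hp)** The measure $\mu$ is proportional to $f\,dx$, where $f$ is strictly positive and of class $C^k$ on $X$, and piecewise rational in the sense of Definition 2.2.

Such an $f$ is described by finitely many integers, so it can be given to an algorithm. We do not assume that the three values are independent, and in our examples they are not.

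### 1.4 Results

The following statements are made more precise in section 3.

**Theorem 1.1** *In market (M1), no algorithm decides, given a density satisfying (Hp), whether pure bundling is optimal.*

*Moreover, among the densities for which it is not optimal, the size of the smallest product line that beats it is not bounded by any computable function of the input.*

**Theorem 1.2** *In market (M2), no algorithm decides, given a density satisfying (Hp), whether optimal price lists sell nothing to almost every consumer with $|x|\le1/2$.*

In (M2) the functional is strictly convex in $\nabla U_p$, and the optimal allocation is unique. The obstruction therefore has nothing to do with ties or with competing minima. It lies in the convexity constraint on $U_p$.

**Theorem 1.3** *No algorithm decides, given a positive piecewise polynomial probability density of class $C^k$ on $[0,1]^3$, whether it dominates the uniform density in the convex order.*

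Each theorem already holds within one family of densities depending on a single integer parameter. For the family in (M1), the optimal profit is also not given by any formula built from algebraic operations, exponentials and logarithms (Corollary 3.4).

All these results concern exact optimality or exact dominance. They do not conflict with the approximation theorem of [5], as Example 5.3 explains.

## 2 Diophantine sets and convex functions: an overview

A set $\mathcal W\subseteq\mathbb N$ is *recursively enumerable* if some algorithm lists its elements, and *recursive* if some algorithm decides membership. There are recursively enumerable sets that are not recursive. The complement of such a set is not recursively enumerable.

We need the theorem of Davis, Putnam, Robinson and Matiyasevich [15] in the following form.

**Theorem 2.1** *Let $\mathcal W\subseteq\mathbb N$ be recursively enumerable. There are finitely many quadratic forms $Q(z)=\sum_{i,j=0}^{\nu}q_{ij}z_iz_j$, with symmetric integer coefficients and $\nu\ge1$, such that $\theta\in\mathbb N$ belongs to $\mathcal W$ if and only if the system*

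$$z_0=1,\qquad z_1=\theta,\qquad Q(z)=0\ \text{ for each of these forms}\tag{2.1}$$

*has a solution $z\in\mathbb Z^{\nu+1}$.*

The usual statement has one polynomial equation in natural unknowns. To obtain (2.1), write each unknown as a sum of four squares, name products by new unknowns until the degree is two, homogenize with $z_0$, and multiply by $2$.

We denote by $H(\theta)$ the least value of $\max_i|z_i|$ over the solutions of (2.1), with $H(\theta)=+\infty$ if there are none.

**Definition 2.2** A function is *piecewise polynomial* (respectively *piecewise rational*) if its domain splits into finitely many sets, each described by finitely many polynomial equations and inequalities, on each of which it is a polynomial (respectively a quotient of polynomials with nonvanishing denominator). All coefficients are required to be rational.

A probability measure $\mu_1$ *dominates $\mu_0$ in the convex order* if $\int\phi\,d\mu_1\ge\int\phi\,d\mu_0$ for all convex $\phi$. For compactly supported measures, this is equivalent to the existence of a martingale with marginals $\mu_0,\mu_1$ [19].

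A convex function on an open convex set agrees, on any given compact subset, with a convex function defined everywhere. We use this without further mention. We call *polyhedral* a maximum of finitely many affine functions.

For a convex $a:\mathbb R\to\mathbb R$ and $h>0$, the second difference is

$$\Delta_ha(t):=a(t-h)-2a(t)+a(t+h)=\int(h-|t'-t|)_+\,a''(dt')\ge0.\tag{2.2}$$

Finally, $\|t\|$ is the distance from $t\in\mathbb R$ to $\mathbb Z$.

## 3 Statements

We fix a recursively enumerable set $\mathcal W$ and a system (2.1) for it. From now on the letter $C$ denotes constants depending only on this system and on $k$.

### 3.1 The convex order

Points of $\mathbb R^3$ are written here as $(v,r)$, with $v=(v_1,v_2)$.

**Theorem 3.1** *There are functions $g_\theta\in C^k(\mathbb R^3)$, for real $\theta\ge0$, with the following properties.*

*(1) They are uniformly bounded, supported in $[-7,7]^2\times[0,1]$, and orthogonal to affine functions. Both $g_\theta$ and $\int_{-7}^{v_2}g_\theta(v_1,t,r)\,dt$ are piecewise polynomial in $(v,r,\theta)$.*

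*(2) If $\theta\in\mathbb N\setminus\mathcal W$, then $\int\phi\,g_\theta\ge0$ for every convex $\phi$.*

*(3) If $\theta\in\mathcal W$, then $\int\phi\,g_\theta<0$ for some polyhedral $\phi$.*

*(4) If $\theta\in\mathbb N$ and $\int\phi\,g_\theta<0$ for a maximum $\phi$ of $n$ affine functions, then $n\ge3$ and $H(\theta)\le Cn$.*

### 3.2 The monopolist

In the next two theorems, $f_\theta(x)$ is piecewise rational in $(x,\theta)$ for real $\theta\ge0$, and each $f_\theta$ is positive and of class $C^k$ on $X$.

**Theorem 3.2** *In market (M1) there is such a family of probability densities $f_\theta$ with the following properties, for every $\theta\in\mathbb N$.*

*(1) The best profit from pure bundling is $1/6$.*

*(2) The optimal profit is $1/6$ if $\theta\notin\mathcal W$, and is greater than $1/6$ if $\theta\in\mathcal W$.*

*(3) If $p$ earns more than $1/6$, then $\mathcal A_p$ has at least $H(\theta)/C$ elements.*

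**Theorem 3.3** *In market (M2) there are such a family $f_\theta$ and an explicit radial function $U_0$, vanishing for $|x|\le1/2$, with the following properties.*

*(1) If $\theta\in\mathbb N\setminus\mathcal W$, then $p$ is optimal if and only if $U_p=U_0$ on $X$.*

*(2) If $\theta\in\mathcal W$, then every optimal $p$ sells nonzero products to a set of positive measure of consumers with $|x|\le1/2$.*

**Corollary 3.4** *Theorems 1.1, 1.2 and 1.3 hold. Moreover, if $\mathcal W$ is not recursive, the family of Theorem 3.2 has the following properties.*

*(1) The set of $\theta\in\mathbb N$ for which pure bundling is optimal is not recursively enumerable. Hence every sound system of finite, mechanically checkable certificates of optimality misses some of these $\theta$.*

*(2) The optimal profit, as a function of $\theta\ge0$, is not definable in any o-minimal expansion of the real field.*

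By [4], statement (2) excludes every formula that uses finitely many algebraic operations, exponentials, logarithms, analytic functions restricted to compact boxes, and case distinctions.

The idea behind Theorem 3.1 is as follows.

- Consider a square spiral in the plane whose turns are at distance $\delta$. If a convex function is affine along the sides of this spiral and of its neighbors, then its second derivative across the turns is $\delta$-periodic.
- The failure to be affine along the sides is a nonnegative linear functional on convex functions. Giving it a large weight almost forces periodicity.
- Comparing second differences at chosen points then tests whether given numbers are close to integers.
- Finitely many such tests, on functions of one parameter $r$, encode the system (2.1). This parameter is the third coordinate.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

We need three lemmata. The first one is arithmetic.

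**Lemma 4.1** *There are a positive integer $\tau_0$, monomials $w_1(\tau),\dots,w_J(\tau)$ with positive integer coefficients, and $\gamma_1,\dots,\gamma_J\in\mathbb Q[\tau,\theta/\tau^3,1/\tau]$ such that*

$$\Xi_\theta(\tau):=\sum_{j=1}^Jw_j(\tau)\,\|\gamma_j(\tau,\theta)\|$$

*has the following properties for every $\theta\in\mathbb N$.*

*(1) If $\theta\in\mathcal W$, then $\liminf_{\tau\to+\infty}\Xi_\theta(\tau)=0$.*

*(2) If $\tau\ge\tau_0+\theta$ and $\Xi_\theta(\tau)<1$, then $H(\theta)\le C\tau$.*

PROOF. Set $E:=2^\nu+1$, $m:=3E+2$, $L:=(2m)!$ and $\rho:=\tau^3$. For $0\le i\le2E$ let

$$\alpha_i:=\frac{\rho^{m-i}}{m-i},\qquad\beta_i:=\frac{2\rho^{2m-i}}{(2m-i)(m-i)}.$$

Let $c_1:=1$, $c_2:=\theta$, and $c_i:=0$ otherwise. We define $\Xi_\theta$ as the sum of the following terms:

(a) $\rho^{m-E-1}\|\rho/L\|$;

(b) $\rho^{2m}\|\alpha_0\|$;

(c) $\tau^2\|\alpha_{i+1}\|$, for $0\le i<E$;

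(d) $2\rho\|\alpha_{i+1}-c_i/\rho\|$, for $i\in\{0,\dots,E\}\setminus\{2^2,\dots,2^\nu\}$;

(e) $2\rho\big\|\sum_{i\le j}q_{ij}\beta_{2^i+2^j+1}\big\|$, for each form $Q$ in (2.1).

*Step 1.* Let $B$ be a large multiple of $L$, let $Z=O(B^E)$ be an integer, and assume that

$$\rho^m=B^m+m(Z+\xi),\qquad|\xi|\le\rho^{-2m}.\tag{4.1}$$

We prove that, modulo $1$,

$$\alpha_i\equiv ZB^{-i}+O(B^{-2}),\qquad\beta_i\equiv Z^2B^{-i}+O(B^{-2}).\tag{4.2}$$

For $1\le j\le2m$, the binomial expansion of $\rho^j=B^j(1+m(Z+\xi)B^{-m})^{j/m}$ gives

$$\frac{\rho^j}{j}=\frac{B^j}{j}+ZB^{j-m}+\frac{j-m}{2}Z^2B^{j-2m}+O(B^{-2}).$$

Indeed the cubic remainder is $O(B^{3E-m})=O(B^{-2})$, and the terms containing $\xi$ are smaller.

For $j=m-i$, the first term is an integer and the third is $O(B^{2E-m})$. This gives the formula for $\alpha_i$. For $j=2m-i$ we multiply by $2/(m-i)$. The first two terms are then integers, because $j$ and $m-i$ divide $B$. This gives the formula for $\beta_i$.

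*Step 2.* We record two facts about digits.

The sums $2^i+2^j$ with $i\le j$ are distinct. Hence, if $Z=\sum_iz_iB^{2^i}$ and $B$ is treated as an indeterminate,

$$\text{the coefficient of }B^{-1}\text{ in }\ Z^2\sum_{i\le j}q_{ij}B^{-2^i-2^j-1}\ \text{ is }Q(z).\tag{4.3}$$

Moreover, (4.1) implies $\rho-B=O(B^{E+1-m})=O(B^{-2})$. So, if $F(B)=\sum F_iB^i$ has a bounded number of terms, with integer coefficients $F_i=O(\tau^2)$, then

$$\rho\,\|F(B)+O(B^{-2})\|=|F_{-1}|+O(1/\tau).\tag{4.4}$$

*Step 3.* We prove statement (1). Let $z$ solve (2.1). Set $Z:=\sum z_iB^{2^i}$ and $\rho:=(B^m+mZ)^{1/m}$, and let $B\to+\infty$ through multiples of $L$. In this step constants may depend on $z$.

Since $Z=O(B^{E-1})$, we have $\rho-B=O(B^{E-m})$, so term (a) tends to zero. Term (b) vanishes. By (4.2), the terms (c) are $O(1/\tau)$. By (4.2)–(4.4), the terms (d) and (e) tend to zero.

*Step 4.* We prove statement (2). Let $\tau\ge\tau_0+\theta$, with $\tau_0$ large, and assume that every term is less than $1$.

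Let $B$ be the multiple of $L$ nearest to $\rho$. By (a), $|\rho-B|\le L\rho^{E+1-m}$, hence $\rho^m-B^m=O(B^E)$. By (b), equation (4.1) holds with an integer $Z=O(B^E)$.

Write $Z=\sum_{i=0}^Ed_iB^i$ with integers $d_i$, where $|d_i|\le B/2$ for $i<E$, and so $d_E=O(1)$. For $i<E$ we have

$$\|ZB^{-i-1}\|\ge(|d_i|-1)/B.$$

Therefore (c) and (4.2) give $d_i=O(\tau)$.

Since $\theta\le\tau$, we have $c_i/\rho=c_i/B+O(B^{-2})$. Applying (4.4) to (d), we find $2|d_i-c_i|<1+O(1/\tau)$. Thus $d_i=c_i$ for all indices in (d). It follows that $Z=\sum z_iB^{2^i}$, with $z_0=1$, $z_1=\theta$ and $z_i=O(\tau)$.

In the same way, (e), (4.3) and (4.4) give $Q(z)=0$ for each form. $\square$

**The spiral.** Let $0<\delta\le10^{-5}$, and define points of the plane by

$$P_0(t):=(t,\delta-t),\quad P_1(t):=(t,t),\quad P_2(t):=(-t,t),\quad P_3(t):=(-t,-t),$$

$$P_4(t):=(t+\delta,-t)=P_0(t+\delta).$$

For $\phi:\mathbb R^2\to\mathbb R$ we set $a(t):=\phi(P_0(t))$ and

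$$D_i(t):=\phi(P_{i-1}(t))+\phi(P_i(t))-2\phi\Big(\frac{P_{i-1}(t)+P_i(t)}2\Big),\qquad\mathcal D(\phi):=\sum_{i=1}^4\int_1^4D_i(t)\,dt,$$

$$\mathcal N(\phi):=\sum_{\pm,\pm}\phi(\pm6,\pm6)-4\phi(0),\qquad\mathcal E(\phi):=\delta^3\mathcal N(\phi)+\delta^{-21}\mathcal D(\phi).$$

These functionals are linear in $\phi$, vanish on affine functions, and are nonnegative on convex functions.

**Lemma 4.2** *Let $\phi$ be convex, let $0<h\le\delta$, and let $t,t'\in[3/2,7/2]$ with $t-t'\in\delta\mathbb Z$. Then*

$$|\Delta_ha(t)-\Delta_ha(t')|\le\frac\delta3\,\mathcal E(\phi).$$

PROOF. Write $\mathcal N$ and $\mathcal D$ for their values at $\phi$, and set $\eta:=\delta^6$. After subtracting a supporting affine function, we may assume that $\phi\ge\phi(0)=0$. Then $0\le\phi\le\mathcal N$ on $[-6,6]^2$, so $\phi$ is $\mathcal N$-Lipschitz on $[-5,5]^2$.

Fix $i\in\{1,\dots,4\}$. After a rotation by a multiple of a right angle, the side $[P_{i-1}(t),P_i(t)]$ is a vertical segment with abscissa $t$. For $t\in[1,4]$ it contains $\{t\}\times[-1/2,1/2]$, and its length is an affine function of $t$, less than $9$.

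*Step 1.* We prove that $\phi$ is almost affine on each side.

The function $D_i$ is nonnegative and $5\mathcal N$-Lipschitz on $[1,4]$. Comparing it with its average on an interval of length $\eta^2$, we get

$$D_i(t)\le e:=5\eta^2\mathcal N+\eta^{-2}\mathcal D\qquad\forall t\in[1,4].$$

On the side, consider the affine interpolant of $\phi$ between the endpoints, minus $\phi$. This function is concave, vanishes at the endpoints, and equals $D_i(t)/2$ at the midpoint. Hence it lies between $0$ and $e$.

Let $b(t)$ be the slope of the interpolant, and let $u_\pm(t):=\phi(t,\pm1/2)$. Then, for $t\in[1,4]$,

$$|u_+(t)-u_-(t)-b(t)|\le e,\qquad2\phi(t,0)\ge u_+(t)+u_-(t)-2e.\tag{4.5}$$

*Step 2.* We prove that $b$ is almost constant.

Let $1\le t_1<t_2\le4$, and divide $[t_1,t_2]$ into $n\le4/\eta$ intervals of equal length $\ell\le\eta$. By convexity, $u_+(t+\ell)+u_-(t-\ell)\ge2\phi(t,0)$. So (4.5) gives

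$$u_+(t+\ell)-u_+(t)\ge u_-(t)-u_-(t-\ell)-2e.$$

We sum over $t=t_1,t_1+\ell,\dots,t_2-\ell$ and use the Lipschitz bound. This yields

$$u_+(t_2)-u_+(t_1)\ge u_-(t_2)-u_-(t_1)-2\eta\mathcal N-8e/\eta .$$

The same holds with $u_+$ and $u_-$ exchanged. By (4.5),

$$|b(t_2)-b(t_1)|\le2\eta\mathcal N+10e/\eta\le52(\eta\mathcal N+\eta^{-3}\mathcal D)=52\,\delta^3\mathcal E(\phi).$$

*Step 3.* The difference $\phi(P_i(t))-\phi(P_{i-1}(t))$ is $b(t)$ times the length of the side. By step 2, it is within $9\cdot52\,\delta^3\mathcal E(\phi)$ of an affine function of $t\in[1,4]$.

Adding the four sides, $a(t+\delta)-a(t)$ is within $1872\,\delta^3\mathcal E(\phi)$ of an affine function on $[1,4]$. Therefore

$$|\Delta_ha(t+\delta)-\Delta_ha(t)|\le7500\,\delta^3\mathcal E(\phi)\qquad\forall t\in[3/2,7/2].$$

At most $2/\delta$ such steps lead from $t$ to $t'$, and $15000\,\delta^2\le\delta/3$. $\square$

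**The planar test.** Take real numbers $\gamma_1,\dots,\gamma_J$ and positive weights $w_1,\dots,w_J$. Put $\Xi:=\sum_{j\ge1}w_j\|\gamma_j\|$, $\gamma_0:=0$ and $w_0:=\sum_{j\ge1}w_j$. Assume that

$$\delta\le10^{-5},\qquad2w_0\delta\le1,\qquad\delta(|\gamma_j|+1)\le1/2\quad\forall j.\tag{4.6}$$

With $t_j:=5/2+\delta(\gamma_j+1/2)\in[2,3]$, we define

$$\Sigma(\phi):=\mathcal E(\phi)+3\sum_{j=0}^Jw_j\,\Delta_{\delta/2}a(t_j)-\Delta_\delta a(5/2).\tag{4.7}$$

Thus $\Sigma$ is a signed measure on $[-6,6]^2$, made of atoms and of uniform measures on segments. It vanishes on affine functions. Its total variation is at most $48\delta^{-21}+8\delta^3+16/\delta\le\delta^{-22}$.

**Lemma 4.3** *Assume (4.6).*

*(1) If $\Xi\ge1$, then $\Sigma(\phi)\ge0$ for every convex $\phi$.*

*(2) If $\phi$ is a maximum of at most $1/\delta$ affine functions, then $\Sigma(\phi)\ge0$.*

*(3) If $\Xi\le1/6$, there is a polyhedral $\phi_0\ge0$ such that $\Sigma(\phi_0(\cdot+\xi))<0$ for every $\xi\in[-\delta^{25},\delta^{25}]^2$.*

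PROOF. *Step 1.* We prove statement (1).

Write $t=5/2+\delta\sigma$. By the triangle inequality and the choice of $w_0$,

$$\sum_{j=0}^Jw_j\|\sigma-\gamma_j\|\ge\Xi\ge1\qquad\forall\sigma\in\mathbb R.$$

Moreover

$$\delta\|\sigma-\gamma_j\|=\sum_{n\in\mathbb Z}(\delta/2-|t-t_j-n\delta|)_+ .\tag{4.8}$$

Let $I_j$ be the set of those $n$ whose summand is not identically zero on $\{|\sigma|<1\}$. It has at most three elements, and $|t_j+n\delta-5/2|\le3\delta/2$ for $n\in I_j$. Then, for every $t$,

$$(\delta-|t-5/2|)_+\le\sum_{j=0}^Jw_j\sum_{n\in I_j}(\delta/2-|t-t_j-n\delta|)_+ .$$

We integrate against $a''$, and use (2.2) and Lemma 4.2. We obtain

$$\Delta_\delta a(5/2)\le3\sum_{j=0}^Jw_j\Big(\Delta_{\delta/2}a(t_j)+\frac\delta3\mathcal E(\phi)\Big).$$

Since $\delta\sum_{j\ge0}w_j=2w_0\delta\le1$, this proves that $\Sigma(\phi)\ge0$.

*Step 2.* We prove statement (2).

The function $a$ has at most $1/\delta-1$ kinks. There are more than $1/\delta-1$ points $t\in[3/2,7/2]$ of the form $5/2+2n\delta$, and the intervals $(t-\delta,t+\delta)$ around them are disjoint. Hence $\Delta_\delta a(t)=0$ at one of these points. Lemma 4.2 gives $\Delta_\delta a(5/2)\le\mathcal E(\phi)$, and so $\Sigma(\phi)\ge0$.

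*Step 3.* We construct $\phi_0$, and prove that $\mathcal D(\phi_0)=0$.

Let $q$ be the piecewise affine interpolant of $(t_+)^2/2$ at the points of $5/2+\delta\mathbb Z$ lying in $[-8,8]$, continued affinely outside. It is polyhedral and nonnegative. For $t\in[1/2,6]$ we have

$$q(-t)=0,\qquad q(t)\ge t^2/2\ge\delta t,\qquad q(t+\delta)=q(t)+\delta t+\delta^2/2 .$$

Define $\phi_0:=\max\{\phi_1,\dots,\phi_4\}$, where

$$\phi_1(v):=q(v_1)-\frac\delta2(v_1-v_2),\quad\phi_2(v):=q(v_2),\quad\phi_3(v):=q(-v_1),\quad\phi_4(v):=q(-v_2).$$

For $t\in[1/2,5]$, the values at the corners are as follows.

| | $\phi_1$ | $\phi_2$ | $\phi_3$ | $\phi_4$ |
|---|---|---|---|---|
| $P_1(t)$ | $q(t)$ | $q(t)$ | $0$ | $0$ |
| $P_2(t)$ | $\delta t$ | $q(t)$ | $q(t)$ | $0$ |
| $P_3(t)$ | $0$ | $0$ | $q(t)$ | $q(t)$ |
| $P_4(t)$ | $q(t)$ | $0$ | $0$ | $q(t)$ |

Recall that $P_0(t)=P_4(t-\delta)$. Thus, for $t\in[1,4]$, the function $\phi_i$ equals $\phi_0$ at both endpoints of the $i$-th side. It is affine on that side, while $\phi_0$ is convex and $\phi_0\ge\phi_i$. Hence they agree on the whole side, and $\mathcal D(\phi_0)=0$.

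*Step 4.* We prove statement (3).

On $[1,4]$ we have $a(t)=q(t-\delta)$. So $a''$ has mass $\delta$ at each point of $5/2+\delta\mathbb Z$ in $(1,4)$, and no other mass there. By (2.2) and (4.8),

$$\Delta_\delta a(5/2)=\delta^2,\qquad\Delta_{\delta/2}a(t_j)=\delta^2\|\gamma_j\|.$$

Since $\mathcal N(\phi_0)\le100$, we find

$$\Sigma(\phi_0)\le\delta^2(3\Xi-1)+100\delta^3\le-\delta^2/2+100\delta^3.$$

The function $\phi_0$ is $10$-Lipschitz. A translation by $\xi$ therefore changes $\Sigma(\phi_0)$ by at most $10\sqrt2\,\delta^{25}\delta^{-22}\le15\delta^3$, and the value stays negative. $\square$

**Definition of $g_\theta$.** Let $M$ be a positive integer larger than the degrees in $\tau$ of all the $w_j$ and $\gamma_j$ of Lemma 4.1. For $0<r\le1/(\tau_0+\theta)$, let $\Sigma_{r,\theta}$ be the measure (4.7) with

$$\delta=r^M,\qquad w_j=w_j(1/r),\qquad\gamma_j=\gamma_j(1/r,\theta).$$

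In this range $\theta r\le1$. So, after enlarging $\tau_0$, conditions (4.6) hold for all such $r$ and $\theta$. We set

$$\kappa_r(\xi):=\prod_{i=1}^2\big(r^{50M}-\xi_i^2\big)_+^{k+1},\qquad\chi_\theta(r):=r^{22M}\big(r-(\tau_0+\theta)r^2\big)_+^{k+1},$$

and finally

$$g_\theta(v,r):=\chi_\theta(r)\,(\Sigma_{r,\theta}*\kappa_r)(v),$$

with the value zero where $\chi_\theta(r)=0$. Note that $\kappa_r$ is supported in $[-\delta^{25},\delta^{25}]^2$. For every continuous $\phi$,

$$\int\phi\,g_\theta=\int\chi_\theta(r)\int\kappa_r(\xi)\,\Sigma_{r,\theta}\big(\phi(\cdot+\xi,r)\big)\,d\xi\,dr.\tag{4.9}$$

**Proof of statement (1).** The support, the uniform bound and the orthogonality follow from the properties of $\Sigma$ noted after (4.7).

The atoms and segments of $r^{22M}\Sigma_{r,\theta}$ have weights and positions that are polynomial in $(r,\theta)$, and the segments have fixed rational directions. Since $\kappa$ and the cutoff are of class $C^k$, so is $g_\theta$.

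Let $t$ be the parameter along a segment. The integrands in the convolution are piecewise polynomial, with pieces cut out by inequalities of the form

$$(\text{linear form in }v,t\text{ with constant rational coefficients})+(\text{polynomial in }r,\theta)\ge0 .$$

This class is stable under integration in $t$ or in $v_2$ between limits of the same form. Indeed the breakpoints have that form, and so do the inequalities that order them. This proves the last assertion.

**Proof of statements (2) and (4).** Let $\theta\in\mathbb N$, and assume that $\int\phi\,g_\theta<0$ for a convex $\phi$. By (4.9), $\Sigma_{r,\theta}(\phi(\cdot+\xi,r))<0$ for some $\xi$ and some $0<r<1/(\tau_0+\theta)$.

Lemma 4.3(1) gives $\Xi_\theta(1/r)<1$, and Lemma 4.1 gives $H(\theta)\le C/r$. In particular $\theta\in\mathcal W$, which proves (2).

If $\phi$ is a maximum of $n$ affine functions, then Lemma 4.3(2) gives $n>1/\delta\ge\max\{10^5,1/r\}$. This proves (4).

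**Proof of statement (3).** Let $\theta\in\mathcal W$. By Lemma 4.1 there is $r_0$ with $\chi_\theta(r_0)>0$ and $\Xi_\theta(1/r_0)\le1/6$. Let $\phi_0$ be given by Lemma 4.3(3) for this $r_0$. The continuous function

$$I(r):=\int\phi_0(v)g_\theta(v,r)\,dv$$

is negative at $r_0$. Let $K$ be the maximum of $\phi_0$ on $[-7,7]^2$. For $T,\Lambda>0$, consider the polyhedral function

$$\phi(v,r):=\max\{\phi_0(v),\ \Lambda|r-r_0|-T\}.$$

For $v\in[-7,7]^2$ there are three cases.

- If $\Lambda|r-r_0|\le T$, then $\phi=\phi_0$.
- If $\Lambda|r-r_0|\ge T+K$, then $\phi$ does not depend on $v$, and the slice contributes zero.
- The remaining $r$ form a set of length $2K/\Lambda$, and there $0\le\phi\le K$.

Therefore

$$\limsup_{\Lambda\to+\infty}\ \Lambda\int\phi\,g_\theta\le2T\,I(r_0)+CK^2 .$$

The right-hand side is negative for large $T$. This completes the proof of Theorem 3.1. $\square$

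### 4.2 Proof of Theorem 3.2

*Step 1.* We change coordinates.

Set $\omega:=x/S(x)$ and $\lambda:=1/S(x)$. The direction $\omega$ ranges over the unit simplex $\Omega$. We use $(\omega_1,\omega_2)$ as coordinates on it, so that $|\Omega|=1/2$ and $d\omega\,d\lambda=S^{-4}dx$. The set $X$ becomes $\Omega\times[1,6]$.

For $p\in\mathcal P$ and $\lambda>0$, let

$$\Phi_p(\omega,\lambda):=\lambda U_p(\omega/\lambda)=\max\{\omega\cdot y-\lambda p(y):y\in Y\}.$$

This function is nonnegative and convex in $(\omega,\lambda)$. For each $\omega$ and almost every $\lambda$, the price paid is $\pi=-\partial_\lambda\Phi_p$. In particular $\pi$ is nonincreasing in $\lambda$.

We regard $g_\theta$ as a function of $(\omega,\lambda)$ through the affine map

$$\omega_1=\frac14+\frac{v_1}{56},\qquad\omega_2=\frac14+\frac r8,\qquad\lambda=\frac72+\frac{v_2}{15}.$$

Its support then lies in the interior of $\Omega\times[3,4]$. The function

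$$G_\theta(\omega,\lambda):=\int_3^\lambda g_\theta(\omega,\lambda')\,d\lambda'$$

is piecewise polynomial, of class $C^k$, uniformly bounded, and zero for $\lambda\le3$.

*Step 2.* We define the density.

Choose a rational $\varepsilon>0$ with $\varepsilon|G_\theta|\le1/2$ for all $\theta$, and set

$$F(\lambda):=1+(k+2)(2-\lambda)_+^{k+1},\qquad f_\theta:=\frac{F-\varepsilon G_\theta}{3S^4}.$$

This function is positive, of class $C^k$, and piecewise rational. It has mass one, because $\int_1^6F=6$ and

$$\int_{\Omega\times[1,6]}G_\theta=\int(6-\lambda)g_\theta=0.$$

*Step 3.* We prove that, for every $p\in\mathcal P$,

$$-3\mathcal G(p)\le\frac12-\int_\Omega\Phi_p(\omega,6)\big(1-\varepsilon G_\theta(\omega,6)\big)\,d\omega-\varepsilon\int\Phi_p\,g_\theta,\tag{4.10}$$

with equality if all types with $0<\lambda\le2$ would buy $(1,1,1)$.

Fix $\omega$. The function $F-1$ is a probability density on $[1,2]$, and $\pi$ is nonincreasing. Hence

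$$\int_1^6\pi F\,d\lambda\le\int_0^6\pi\,d\lambda=\Phi_p(\omega,0^+)-\Phi_p(\omega,6)\le1-\Phi_p(\omega,6).$$

The last inequality holds because $\omega\cdot y\le1$ and $p$ is bounded below. Both inequalities are equalities in the stated case. An integration by parts gives

$$-\int_1^6\pi\,G_\theta\,d\lambda=\Phi_p(\omega,6)G_\theta(\omega,6)-\int_1^6\Phi_p\,g_\theta\,d\lambda .$$

We multiply this identity by $\varepsilon$, add it to the previous estimate, and integrate in $\omega$. This gives (4.10).

*Step 4.* We prove statements (1) and (3), and the first half of (2).

Pure bundling at price $1/3$ has $\Phi_p=(1-\lambda/3)_+$. It gives equality in (4.10), and both integrals vanish. So it earns $1/6$.

If $p$ earns more than $1/6$, then (4.10) forces $\int\Phi_p\,g_\theta<0$. By Theorem 3.1(2), this is impossible when $\theta\notin\mathcal W$. If moreover $\mathcal A_p$ has $n$ elements, then on $X$ the function $\Phi_p$ is a maximum of $n$ affine functions. Theorem 3.1(4) gives $n\ge3$ and $n\ge H(\theta)/C$. In particular, no bundle price earns more than $1/6$.

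*Step 5.* Let $\theta\in\mathcal W$. We construct $\bar p\in\mathcal P$ under which all types with $0<\lambda\le2$ buy $(1,1,1)$, and such that

$$\Phi_{\bar p}=0\ \text{ for }\lambda\ge6,\qquad\int\Phi_{\bar p}\,g_\theta<0.\tag{4.11}$$

Let $\phi$ be given by Theorem 3.1(3). Since $\omega_1+\omega_2+\omega_3=1$, we can write $\phi=\max_i(\omega\cdot y_i-\lambda\pi_i)$, with finitely many distinct $y_i\in\mathbb R^3$. For small $\eta>0$, we offer

- the product $0$ at price $0$;
- the product $(1,1,1)$ at price $1/3$;
- each product $(\frac12,\frac12,\frac12)+\eta y_i$ at price $\frac1{10}+\eta\pi_i$.

All other products have price $2$. Then

$$\Phi_{\bar p}=\max\Big\{0,\ 1-\frac\lambda3,\ \frac12-\frac\lambda{10}+\eta\phi\Big\}.$$

For small $\eta$, the second term is strictly the largest when $\lambda\le2$. The third is the largest when $3\le\lambda\le4$, and the first when $\lambda\ge6$. Since $g_\theta$ is orthogonal to affine functions, $\int\Phi_{\bar p}\,g_\theta=\eta\int\phi\,g_\theta<0$.

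Thus (4.11) holds. By the equality case of (4.10), $\bar p$ earns more than $1/6$. $\square$

### 4.3 Proof of Theorem 3.3

We keep the notation of section 4.2, and write $t:=|x|$.

*Step 1.* We construct a radial problem with an explicit solution. Let

$$b(t):=1-\big(1-(12t)^4\big)_+^{k+1},\qquad R(t):=1-\Big(\frac{4t^2-1}{3}\Big)_+^{k+2},$$

and set

$$f^0(x):=\frac{b\,(R-tR')}{t^4},\qquad U_0(x):=\int_0^{|x|}\frac{-t^2R'(t)}{R(t)-tR'(t)}\,dt .$$

For $t\le1/12$, the function $f^0$ is a polynomial in $|x|^4$ that does not vanish at the origin. It is positive, piecewise rational and of class $C^k$ on $X$.

On $[0,1]$, both $R$ and $-tR'$ are nonnegative. The first is nonincreasing and the second is nondecreasing. Hence the integrand defining $U_0$ is nondecreasing, with values in $[0,1]$. So $U_0$ is convex, $\nabla U_0\in Y$ on $X$, and $U_0=0$ for $t\le1/2$.

Let $U\ge0$ be a convex function on $X$ with a subgradient in $Y$ at every point. Then $U=U_p$ on $X$ for

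$$p(y):=\max\{x\cdot y-U(x):x\in X\},$$

and $p\in\mathcal P$. This applies to $U_0$, and to its convex combinations with any $U_p$.

A direct computation gives

$$(x-\nabla U_0)f^0=\frac{bR}{t^4}\,x,\qquad f^0+\operatorname{div}\Big(\frac{bR}{t^4}\,x\Big)=\frac{b'R}{t^3}=\frac{b'}{t^3}.$$

This vector field has zero normal component on $\partial X$, because $R(1)=0$. Hence, for every Lipschitz function $V$,

$$\int_X\big[(\nabla U_0-x)\cdot\nabla V+V\big]f^0\,dx=\int_X V\,\frac{b'}{t^3}\,dx.\tag{4.12}$$

The weight $b'/t^3$ is positive for $t<1/12$ and zero for $t\ge1/12$.

*Step 2.* We perturb the density.

Let $\psi(\lambda)$ be a piecewise polynomial function of class $C^k$, equal to $1$ for $\lambda\le13$ and to $0$ for $\lambda\ge14$. Set

$$f_\theta:=f^0-\varepsilon\,\psi\,G_\theta\,S^{-4}.$$

The perturbation is supported in $\{1/14\le S\le1/3\}$, where $U_0=0$. For a small rational $\varepsilon>0$, independent of $\theta$, the function $f_\theta$ is positive.

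Up to a positive factor, the cost is

$$\mathcal J(U):=\int_X\Big[\frac12|\nabla U|^2-x\cdot\nabla U+U\Big]f_\theta\,dx .$$

For $U=U_p$ and $V:=U-U_0$ we have

$$\mathcal J(U)-\mathcal J(U_0)=\frac12\int_X|\nabla V|^2f_\theta\,dx+\mathcal L(V),\tag{4.13}$$

where $\mathcal L(V):=\int_X[(\nabla U_0-x)\cdot\nabla V+V]f_\theta\,dx$.

On the support of the perturbation, the bracket equals $U-x\cdot\nabla U=\partial_\lambda\Phi_p$. By (4.12) and an integration by parts in $\lambda$,

$$\mathcal L(V)=\int_XU\,\frac{b'}{t^3}\,dx+\varepsilon\int\Phi_p\,\psi'G_\theta\,d\omega\,d\lambda+\varepsilon\int\Phi_p\,g_\theta\,d\omega\,d\lambda .$$

The second integral is taken over $\{1/14\le S\le1/13\}$. On this set $\Phi_p=\lambda U\ge0$, and $b'/t^3$ has a positive lower bound. After reducing $\varepsilon$, independently of $\theta$ and $p$, the sum of the first two terms is therefore nonnegative. Thus

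$$\mathcal L(U_p-U_0)\ge\varepsilon\int\Phi_p\,g_\theta .\tag{4.14}$$

Equality holds if $U_p=0$ on $\{S\le1/6\}$, because this set contains $\{t\le1/12\}\cap X$.

*Step 3.* We prove statement (1).

Let $\theta\in\mathbb N\setminus\mathcal W$. By (4.13), (4.14) and Theorem 3.1(2), the function $U_0$ is optimal, and any other optimal $U_p$ differs from it by a constant. Adding a nonzero constant changes $\mathcal J$, so $U_p=U_0$.

*Step 4.* We prove statement (2).

Let $\theta\in\mathcal W$, and let $\bar p$ satisfy (4.11). By the equality case of (4.14), $\mathcal L(U_{\bar p}-U_0)<0$. Hence

$$\mathcal J\big((1-h)U_0+hU_{\bar p}\big)<\mathcal J(U_0)$$

for small $h>0$, and $U_0$ is not optimal.

If $p$ is optimal, then (4.13) and (4.14) imply $\int\Phi_p\,g_\theta<0$. Suppose that $\nabla U_p=0$ almost everywhere on $\{x\in X:|x|\le1/2\}$. Then $\Phi_p$ is a multiple of $\lambda$ on the support of $g_\theta$, and the integral vanishes. This is a contradiction. $\square$

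### 4.4 Proof of Corollary 3.4

Choose $\mathcal W$ recursively enumerable but not recursive. A description of $f_\theta$ or $g_\theta$ is obtained from $\theta\in\mathbb N$ by substitution in a fixed finite formula.

*Step 1.* An algorithm as in Theorem 1.1 or Theorem 1.2 would decide membership in $\mathcal W$, by Theorem 3.2 or Theorem 3.3.

For Theorem 1.3, move the support of $g_\theta$ into the interior of $[0,1]^3$ by a rational affine map. For a small rational $\varepsilon>0$, the function $1+\varepsilon g_\theta$ is a positive probability density. It dominates the uniform density exactly when $\theta\notin\mathcal W$.

*Step 2.* Suppose that a computable function $n(\theta)$ bounds the size of some product line that beats bundling, for every $\theta\in\mathcal W$. By Theorem 3.2(3), $H(\theta)\le Cn(\theta)$ on $\mathcal W$. A finite search for solutions of (2.1) would then decide $\mathcal W$. This completes the proof of Theorem 1.1.

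*Step 3.* The set in statement (1) is $\mathbb N\setminus\mathcal W$, which is not recursively enumerable. The parameters that have a mechanically checkable certificate can be enumerated, so they cannot exhaust this set.

If the optimal profit were definable in an o-minimal structure, the set of real $\theta$ where it equals $1/6$ would be a finite union of points and intervals. Then $\mathcal W$ would be finite or cofinite, hence recursive. This proves statement (2). $\square$

## 5 Examples

The first two examples show that neither the dimension nor the continuum of types can simply be removed.

**Example 5.1** With one good and zero cost, a posted price is always optimal [16], so the question in Theorem 1.1 is trivial.

The convex order on the line is decidable for piecewise polynomial densities on a bounded interval. If $g$ is the difference of two such densities with equal means, dominance means that $\int(x-t)_+g(x)\,dx\ge0$ for every $t$. This is a semialgebraic condition, which Tarski's algorithm decides.

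**Example 5.2** Take zero cost, any number of goods, and finitely many types, with rational values and probabilities. Let ties be resolved in favor of the monopolist. The optimal profit is the value of a rational linear program. The best bundle price is one of the finitely many values of the bundle. Hence the optimality of bundling is decidable.

The last example explains why approximation does not settle the question.

**Example 5.3** In the family of Theorem 3.2, for $\theta\in\mathcal W$ we have

$$0<\max_{p\in\mathcal P}\big(-\mathcal G(p)\big)-\frac16\le\frac{C}{H(\theta)}.$$

Indeed, by (4.10) the gain is at most $-\frac\varepsilon3\int\Phi_p\,g_\theta$. In this integral we may replace $\Phi_p$ by $\Phi_p-\lambda U_p(0)$, which is convex and takes values in $[0,1]$. By Lemmata 4.1 and 4.3, only the slices with $r\le C/H(\theta)$ can give a negative contribution. Since $g_\theta$ is uniformly bounded, the estimate follows.

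So the gain over bundling, although positive, can be smaller than any computable tolerance. The finite dimensional minima of [5] converge to the right value, but no computable precision is enough to tell whether that value is $1/6$.

We do not know whether the problem is undecidable for two goods, or for a fixed number of goods with independent values.
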